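\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\FQ}{\mathbb{F}_Q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\LRS}[1]{\Code_{\mathsf{LRS}}^{(#1)}}
\newcommand{\AG}{\Code_{\mathsf{AG}}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Cl}{Cl}

\title{Some Linearized Reed--Solomon Codes in the Hamming Metric Have Exponential Lists Below Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
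\maketitle

\begin{abstract}
Linearized Reed--Solomon (LRS) codes with blocks of size one are MDS codes in the Hamming metric. They are defined over an extension $\Fqm/\Fq$, and $m=1$ gives generalized Reed--Solomon codes. The known exponential lower bounds on the list size of LRS codes below capacity require larger blocks. We show that every algebraic geometry code of length $n$, genus $g$ and designed distance $d\geq1$ is a subcode of a Hamming-metric LRS code of minimum distance $d$, provided that $\Fq$ contains its alphabet, $q>n$ and $m\geq 2n+6g$. We deduce that, in every fixed characteristic, at every fixed rate $R$ and for infinitely many $n$, some Hamming-metric LRS codes with $q=O(n)$ and $m=n$ have list size $2^{\Omega(n)}$ at a fixed relative radius smaller than $1-R$. As $R\to1$, this radius can be taken to be $(2/3+o(1))(1-R)$. For smaller extension degrees, we obtain list size $2^{\Omega(m)}$ at the same radius.
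\end{abstract}

\section{Introduction}

Linearized Reed--Solomon (LRS) codes \cite{MP} are evaluation codes of skew polynomials over a field extension $\Fqm/\Fq$. Their $n$ coordinates are grouped into $\ell<q$ blocks of size $\eta\leq m$, and their minimum distance in the associated sum-rank metric is optimal. A single block gives Gabidulin codes in the rank metric. Blocks of size one give MDS codes in the Hamming metric, also known as (generalized) skew Reed--Solomon codes \cite{BU,LMK}. These are generalized Reed--Solomon (RS) codes if $m=1$, but they form a larger class if $m>1$.

We study how many codewords of an LRS code of rate $R$ can lie in a ball of relative radius $\rho$. We say that $\rho$ is \emph{below capacity} if it is a constant smaller than $1-R$. Building on results for Gabidulin codes \cite{WZ,RWZ}, Puchinger and Rosenkilde \cite{PR} proved that LRS codes with $m=\eta\to\infty$ have exponential lists beyond the Johnson radius $1-\sqrt R$. They also treated constant $m=\eta\geq2$ at a somewhat larger radius, and found families with constant $\ell$ whose lists are exponential just beyond half the minimum distance. Suitable subcodes avoid these obstructions \cite{SYZ}.

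These results stop at the Hamming metric. For $\eta=1$, dimension $k$ and radius $0<\tau\leq n-k$, the general lower bound in \cite[Sec.~III]{PR} is at most
\[
q^{\tau-\tau^2/n-n/4-m(n-k-\tau)}\leq1 .
\]

For RS codes, the bounds of \cite{JH,BKR} give superpolynomial lists when the rate or the gap to capacity tends to zero. Over prime fields of size at least a large constant times $n$, it is now known that all RS codes of constant rate have polynomial lists below capacity \cite{BCPZZ}; see also \cite{Jer}. Over binary extension fields, Zhu \cite{Zhu} found superpolynomial lists below capacity at every fixed rate. Further lower bounds are given in \cite{AGG}. To our knowledge, no \emph{exponential} lower bound below capacity is known for RS codes, or for any other LRS codes in the Hamming metric.

\subsection{Contributions}

We show that exponential lists below capacity do occur for blocks of size one, if the extension degree is large and the evaluation points are suitably chosen.

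In Section~\ref{sec:embedding}, we prove that every algebraic geometry (AG) code of length $n$, genus $g$ and designed distance $d\geq1$ is a subcode of an LRS code with $\ell=n$ and minimum distance $d$ (Corollary~\ref{cor:embedding}). Any field $\Fq$ with $q>n$ that contains the alphabet can be used, as can any $m\geq2n+6g$. There is no loss of distance depending on the genus. Thus Hamming-metric LRS codes can contain the asymptotically good AG codes over alphabets of constant size.

In Section~\ref{sec:lists}, we use these subcodes to bound the list size. Let $r$ be a prime power, $Q=r^2$, and $H_Q$ the $Q$-ary entropy function. Suppose that $R,\rho\in(0,1)$ satisfy
\begin{equation}\label{eq:condition}
H_Q(\rho)>1-R+\frac1{r-1}.
\end{equation}
Then, for all large lengths $n=(r-1)r^s$, all powers $q>n$ of $Q$ and all large $m$, some LRS code with $\ell=n$ and dimension $\lfloor Rn\rfloor$ has list size
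\[
2^{\Omega(\min\{m,n\})}
\]
at relative radius $\rho$ (Theorem~\ref{thm:main}). In each fixed characteristic, \eqref{eq:condition} can be met with
\begin{itemize}
\item some $\rho<1-R$, for every $R\in(0,1)$,
\item $\rho=(\tfrac23+o(1))(1-R)$, as $R\to1$,
\item $\rho=1-(2-o(1))R$, as $R\to0$.
\end{itemize}
Table~\ref{tab:radii} gives numerical values. By the Johnson bound, the constant $\tfrac23$ cannot be replaced by a number smaller than $\tfrac12$. Our radii do not reach the Johnson radius, and the result gives no new bound for $m=1$.

The main tool is Drinfeld's correspondence between curves and commutative rings of skew polynomials \cite{Dri,Mum,Tha}. Lemmas~\ref{lem:shtuka} and~\ref{lem:vanishing} are versions of the shtuka function and the vanishing lemma from that theory, and we include proofs. Drinfeld modules have been used to construct rank-metric and related codes in \cite{BDM,GMP}. Pellikaan \cite{Pel} used divisors over extension fields to remove the genus penalty from error-correcting pairs of AG codes. Guruswami and Rudra \cite{GR} used subfield subcodes to limit the list recovery of RS codes. What is new here is the embedding into LRS codes, with control of $q$ and $m$, and its consequence for the list size.

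\section{Preliminaries}

Let $\sigma$ be any generator of the Galois group of $\Fqm/\Fq$. We write $N_j(a):=\prod_{i=0}^{j-1}\sigma^i(a)$, so that $N_m(a)$ is the norm of $a$. The coordinatewise product of vectors is denoted by $*$.

\subsection{LRS Codes in the Hamming Metric}

A skew polynomial $f=\sum_jf_jx^j\in\Fqm[x;\sigma]$ is evaluated at $a,\beta\in\Fqm^*$ by
\[
f(\beta)_a:=\textstyle\sum_jf_j\,\sigma^j(\beta)N_j(a).
\]

\begin{definition}[\cite{MP}]
Two vectors $\ve a,\ve\beta\in(\Fqm^*)^n$ form an \emph{evaluation pair} if $a_1,\dots,a_n$ have distinct norms. For $1\leq k\leq n$, the LRS code $\LRS{\ve a,\ve\beta}[n,k]$ consists of the vectors
\[
\big(f(\beta_1)_{a_1},\dots,f(\beta_n)_{a_n}\big),\qquad\deg f<k .
\]
\end{definition}

From now on, ``LRS code'' refers to this case $\ell=n$. The code has dimension $k$ and minimum Hamming distance $n-k+1$ \cite{MP}. The identity $N_j(\sigma(\beta)/\beta)=\sigma^j(\beta)/\beta$ gives
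\begin{equation}\label{eq:scaling}
\LRS{\ve a,\ve\beta}[n,k]=\ve\beta*\LRS{\ve b,\ve1}[n,k],\qquad b_i=a_i\frac{\sigma(\beta_i)}{\beta_i},
\end{equation}
where $a_i$ and $b_i$ have the same norm.

The \emph{list size} $\List(\Code,\tau)$ is the largest number of codewords of $\Code$ in a Hamming ball of radius $\tau$. Scaling coordinates does not change it. By \eqref{eq:scaling}, our list size bounds therefore also hold with $\ve\beta=\ve1$, and so for the definition in \cite{PR}, in which all blocks share one $\beta$.

\subsection{Function Fields and AG Codes}

We refer to \cite{Sti} for background. Let $K$ be a function field of genus $g$ with full constant field $\Fq$. Let $P_1,\dots,P_n$ be distinct rational places, where $n\geq2$, and put $D:=P_1+\dots+P_n$. For a function $u$ that is regular at these places, let $\ev(u):=(u(P_1),\dots,u(P_n))$.

\begin{definition}
Let $G$ be a divisor of $K$ with $0\leq\deg G<n$ and support disjoint from $D$, and let $L(G)$ be its Riemann--Roch space. The \emph{AG code} $\AG(D,G)$ is $\ev(L(G))$. Its \emph{designed distance} is $n-\deg G$.
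\end{definition}

This code has dimension at least $\deg G+1-g$. Divisors $G$ of every degree in the stated range exist, since a multiple of $P_1$ can be moved away from $D$ by weak approximation.

Let $K':=K\Fqm$. This is an unramified cyclic extension of $K$ of degree $m$, and it has genus $g$. We extend $\sigma$ to $K'$ by letting it fix $K$, and use the notation $N_j$ also in $K'$. The divisors of $K$ are identified with the $\sigma$-invariant divisors of $K'$, which preserves degrees. In particular, each $P_i$ is a rational place of $K'$, and
\begin{equation}\label{eq:commute}
(\sigma y)(P_i)=\sigma(y(P_i))
\end{equation}
for all $y\in K'$ that are regular at $P_i$.

For a divisor $E$ of $K'$, we write $L'(E)\subseteq K'$ for its Riemann--Roch space. Its dimension over $\Fqm$ is at least $\deg E+1-g$, with equality if $\deg E>2g-2$. We set
\[
\Tr E:=E+\sigma E+\dots+\sigma^{m-1}E .
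\]
The rational places $A$ of $K'$ are exactly the places above those places $\pp$ of $K$ whose degree divides $m$. For such $A$ and $\pp$,
\begin{equation}\label{eq:trace}
\Tr A=\frac m{\deg\pp}\,\pp .
\end{equation}

\subsection{Norms, Character Sums and Towers}

We use three published results.

\begin{lemma}[{Hasse's norm theorem, see \cite[Ch.~VII]{CF}}]\label{lem:hasse}
If $z\in K^*$ and $\dv z=\Tr E$ for some divisor $E$ of $K'$, then $z=N_m(\varphi)$ for some $\varphi\in K'$.
\end{lemma}

Indeed, the hypothesis says that the valuation of $z$ at each place is divisible by the local degree of $K'/K$. As the extension is unramified, $z$ is a norm locally everywhere. As it is cyclic, Hasse's theorem shows that $z$ is a global norm.

The \emph{ray class group} $\Cl_D$ is the group of divisors of $K$ with support disjoint from $D$, modulo the divisors of functions $v$ with $\ev(v)=\ve1$. We fix a splitting $\Cl_D\cong\Cl_D^0\times\mathbb Z$, where $\Cl_D^0$ is the part of degree zero, and extend the characters of $\Cl^0_D$ trivially on $\mathbb Z$.

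\begin{lemma}[{Weil's bounds, see \cite[Chs.~5 and~9]{Ros}}]\label{lem:weil}
The group $\Cl_D^0$ has order $h_D\leq(1+\sqrt q)^{2g}(q-1)^{n-1}$. For a character $\chi$ of $\Cl_D^0$, let
\[
S_\chi:=\textstyle\sum_A\chi(\Tr A),
\]
where $A$ runs over the rational places of $K'$ other than $P_1,\dots,P_n$. Then $S_1\geq q^m+1-2gq^{m/2}-n$, and
\[
|S_\chi|\leq(2g-2+n)\,q^{m/2}\qquad\text{for }\chi\neq1 .
\]
\end{lemma}

For the last bound, recall that the $L$-function of $\chi$, with the Euler factors at the $P_i$ removed, is a polynomial of degree $2g-2+n$ whose reciprocal roots have absolute value at most $\sqrt q$. By \eqref{eq:trace}, the sum of their $m$-th powers is $-S_\chi$.

\begin{lemma}[Garcia--Stichtenoth \cite{GS}]\label{lem:tower}
For every prime power $r$ and every $s\geq1$, there is a function field with full constant field $\mathbb F_{r^2}$, genus at most $r^s$ and at least $(r-1)r^s$ rational places.
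\end{lemma}

\section{Every AG Code is a Subcode of an LRS Code}\label{sec:embedding}

We take as evaluation points the values $\varphi(P_i)$ of a function $\varphi\in K'$. By \eqref{eq:commute}, the resulting LRS code is spanned by the evaluations of $N_0(\varphi),\dots,N_{k-1}(\varphi)$. We will choose $\varphi$ so that these $k$ functions span the whole Riemann--Roch space of a divisor of degree $g+k-1$. That space contains a multiple of $L(G)$ for every $G$ of degree $k-1$. We first choose the norm of $\varphi$.

\subsection{Admissible Functions}

\begin{definition}
A non-constant function $z\in K$ is \emph{$m$-admissible} if $\dv z=\Tr A-\Tr B$ for rational places $A,B$ of $K'$.
\end{definition}

By \eqref{eq:trace}, this holds exactly when $z$ has a single zero and a single pole among the places of $K$, and its pole divisor has degree $m$. The places $A$ and $B$ lie above the zero and the pole, respectively.

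\begin{lemma}\label{lem:admissible}
Let $z_1,\dots,z_n\in\Fq^*$ be distinct, and let $m\geq2n+6g$. Then there is an $m$-admissible function $z$ whose pole is simple and which satisfies $z(P_i)=z_i$ for all $i$.
\end{lemma}

\begin{proof}
Since $m\geq4g+3$, the field $K$ has a place $\qq$ of degree $m$ \cite[Cor.~5.2.10]{Sti}. By weak approximation, choose $u\in K$ with $u(P_i)=z_i$ for all $i$, and put $E:=\qq+\dv u$. Let $\nu$ be the number of rational places $A\neq P_1,\dots,P_n$ of $K'$ for which $\Tr A$ and $E$ have the same class in $\Cl_D$. Both divisors have degree $m$. Orthogonality of characters and Lemma~\ref{lem:weil} therefore give
\[
h_D\,\nu=\sum_\chi\overline{\chi(E)}\,S_\chi>q^m-h_D(2g+n)\,q^{m/2}.
\]
We have $q>n\geq2$. Hence $1+\sqrt q\leq q$ and $2g+n\leq(2g+1)q\leq q^{g+1}$. It follows that
\[
h_D(2g+n)\leq q^{3g+n}\leq q^{m/2},
\]
so $\nu>0$.

Thus $\Tr A-\qq=\dv(uv)$ for some $A$ and some $v\in K$ with $\ev(v)=\ve1$. The function $z:=uv$ has the prescribed values, and it is non-constant because $z_1\neq z_2$. So $A$ does not lie above $\qq$, and the pole divisor of $z$ is $\qq$. Finally, $\qq=\Tr B$ for any place $B$ above $\qq$.
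\end{proof}

In the next two lemmas, $z$ is any $m$-admissible function, and $\dv z=\Tr A-\Tr B$. No inequality between $m$, $n$ and $g$ is assumed.

\begin{lemma}\label{lem:shtuka}
There are a function $\varphi\in K'$ and an effective divisor $V$ of $K'$ of degree $g$ such that $N_m(\varphi)=z$ and
\begin{equation}\label{eq:shtuka}
\dv\varphi=A-B+\sigma V-V .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:hasse} gives a function $\varphi_0$ of norm $z$. The divisor $E:=\dv\varphi_0-A+B$ satisfies $\Tr E=0$, so its coefficients sum to zero on every $\sigma$-orbit of places. Hence $E$ is an integer combination of differences $\sigma C-C$ of places. This means that $E=\sigma U-U$ for some divisor $U$.

Adding a multiple of $P_1$ to $U$ does not change $\sigma U-U$, so we may assume that $\deg U=g$. Then $L'(U)$ contains some $y\neq0$. Take $V:=U+\dv y$ and $\varphi:=\varphi_0\,\sigma(y)/y$.
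\end{proof}

Fix such $\varphi$ and $V$. Put $V_0:=V$ and
\[
V_j:=V+B+\sigma B+\dots+\sigma^{j-1}B\qquad(j\geq1),
\]
so that $\deg V_j=g+j$. The next lemma shows that the dimensions attached to these divisors are the same as in genus zero, even after adding any divisor of $K$.

\begin{lemma}\label{lem:vanishing}
Let $j\geq0$.
\begin{enumerate}
\item For every divisor $M$ of $K$,
\begin{equation}\label{eq:dimension}
\dim L'(V_j+M)=\max\{0,\;j+1+\deg M\}.
\end{equation}
\item The functions $N_0(\varphi),\dots,N_j(\varphi)$ form a basis of $L'(V_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the $\sigma$-semilinear map $T:K'\to K'$ by $T(y):=\varphi\,\sigma(y)$. Then $T^i(1)=N_i(\varphi)$, and $T^m$ is multiplication by $z$. Since $z$ is transcendental over $\Fqm$, no non-zero finite-dimensional $\Fqm$-subspace of $K'$ is mapped into itself by $T$.

Let $W_i:=L'(V_i+M)$. For $0\neq y\in W_i$, equation \eqref{eq:shtuka} and $\sigma M=M$ give
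\begin{align*}
\dv T(y)&\geq A-B+\sigma V-V-\sigma V_i-M\\
&=A-V_{i+1}-M .
\end{align*}
Hence $W_i+T(W_i)\subseteq W_{i+1}$.

For 1), the inequality ``$\geq$'' is Riemann's inequality. The converse is trivial if $W_j=0$. Otherwise, none of the spaces $W_i$ with $i\geq j$ is mapped into itself by $T$. All inclusions $W_j\subset W_{j+1}\subset\cdots$ are therefore strict. For large $i$, the Riemann--Roch theorem gives
\[
\dim W_j+(i-j)\leq\dim W_i=i+1+\deg M,
\]
as required.

For 2), take $M=0$. Since $V$ is effective, $1\in W_0$, and so $1,T(1),\dots,T^j(1)\in W_j$. If some $T^i(1)$ were a linear combination of its predecessors, then $T$ would map their span into itself. So these $j+1$ functions are independent, and they form a basis by 1).
\end{proof}

\subsection{The Embedding}

\begin{theorem}\label{thm:embedding}
Let $z\in K$ be $m$-admissible, and suppose that $z(P_1),\dots,z(P_n)$ are distinct elements of $\Fq^*$. Let $\AG(D,G)$ be an AG code and $k:=\deg G+1$. Then there is an evaluation pair $(\ve a,\ve\beta)$ with $N_m(a_i)=z(P_i)$ for all $i$ such that
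\[
\AG(D,G)\subseteq\LRS{\ve a,\ve\beta}[n,k]\cap\Fq^n .
\]
Equality holds if $k+2g\leq n$.
\end{theorem}

\begin{proof}
We first define the LRS code. By \eqref{eq:dimension}, the space $L'(V-P_i)$ is zero, so it does not contain $1$. Hence $P_i$ is not in the support of $V$, and therefore not in that of $\sigma V$. It also differs from all conjugates of $A$ and $B$, since it is neither a zero nor a pole of $z$. By \eqref{eq:shtuka}, we have $b_i:=\varphi(P_i)\in\Fqm^*$.

By \eqref{eq:commute}, the function $N_j(\varphi)$ has the value $N_j(b_i)$ at $P_i$. In particular, the norms $N_m(b_i)=z(P_i)$ are distinct. Part 2) of Lemma~\ref{lem:vanishing} now gives
\begin{equation}\label{eq:lrs}
\LRS{\ve b,\ve1}[n,k]=\ev\big(L'(V_{k-1})\big).
\end{equation}

Next we embed the AG code. By \eqref{eq:dimension}, the space $L'(V_{k-1}-G)$ is spanned by one non-zero function $w$, while $L'(V_{k-1}-G-P_i)=0$ for every $i$. Thus $w$ is regular and non-zero at every $P_i$. Put
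\[
\beta_i:=w(P_i)^{-1},\qquad a_i:=b_i\,\beta_i/\sigma(\beta_i).
\]
The divisor $F:=V_{k-1}-G+\dv w$ is effective of degree $g$, and its support avoids $D$. By \eqref{eq:scaling} and \eqref{eq:lrs},
\begin{align*}
\LRS{\ve a,\ve\beta}[n,k]&=\ev\big(w^{-1}L'(V_{k-1})\big)\\
&=\ev\big(L'(G+F)\big).
\end{align*}
Since $L(G)\subseteq L'(G+F)$, the inclusion follows.

Finally, let $k+2g\leq n$, and let $0\neq u\in L'(G+F)$ satisfy $\ev(u)\in\Fq^n$. By \eqref{eq:commute},
\[
\sigma(u)-u\in L'(G+F+\sigma F-D).
\]
This divisor has degree $k-1+2g-n<0$, so $\sigma(u)=u$ and $u\in K$. Let $M\geq0$ be the negative part of $\dv u+G$. It is a divisor of $K$ with $M\leq F$, so $w\in L'(V_{k-1}-G-M)$. By \eqref{eq:dimension}, this forces $\deg M=0$. Hence $M=0$ and $u\in L(G)$.
\end{proof}

\begin{corollary}\label{cor:embedding}
Let $\Code_0$ be an AG code over $\FQ$ of length $n$, genus $g$ and designed distance $d$. Let $q>n$ be a power of $Q$, and let $m\geq2n+6g$. Then $\Code_0$ is contained in an LRS code over $\Fqm/\Fq$ of length $n$ and minimum distance $d$. The norms of its evaluation points can be prescribed to be any $n$ distinct elements of $\Fq^*$.
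\end{corollary}

\begin{proof}
Extending the constant field from $\FQ$ to $\Fq$ preserves $n$, $g$ and $d$, and gives an AG code that contains $\Code_0$. Apply Lemma~\ref{lem:admissible} and Theorem~\ref{thm:embedding} to it.
\end{proof}

\subsection{Longer Codes with the Same Extension Degree}

Theorem~\ref{thm:embedding} needs only an admissible function. Such a function can be lifted to suitable extensions of $K$, which increases the length without increasing $m$.

\begin{theorem}\label{thm:repetition}
Let $\Code_0=\AG(D,G)$ be an AG code over $\FQ$ of length $n_0$ and genus $g$. Let $e\geq1$ be a power of the characteristic, $q>en_0$ a power of $Q$, and $m\geq2n_0+6g$. Then the code obtained by repeating every coordinate of $\Code_0$ exactly $e$ times is contained in an LRS code over $\Fqm/\Fq$ of length $en_0$ and dimension $e\deg G+1$.
\end{theorem}

\begin{proof}
Extend the constant field to $\Fq$, and call the resulting function field $K$. Choose an additive subgroup $\Gamma\subseteq\Fq$ of order $e$, and let $\pi(X):=\prod_{\gamma\in\Gamma}(X-\gamma)$. This polynomial is additive. Its image $\pi(\Fq)$ has $q/e>n_0$ elements, and each of them has $e$ preimages in $\Fq$.

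Choose distinct non-zero $z_1,\dots,z_{n_0}\in\pi(\Fq)$. Lemma~\ref{lem:admissible} gives $z\in K$ with $z(P_i)=z_i$, whose only zero is a place $\pp$ and whose pole divisor is a place $\qq$ of degree $m$. Let
\[
K_1:=K(t),\qquad\pi(t)=z .
\]
We claim that $t$ is $m$-admissible in $K_1$.

The poles of $t$ are the places $\qq_1$ above $\qq$. The ramification index of such a place is $-v_{\qq_1}(z)=-e\,v_{\qq_1}(t)$, and it is at most $[K_1:K]\leq e$. Hence $[K_1:K]=e$, the place $\qq$ is totally ramified, and $v_{\qq_1}(t)=-1$. Constant field extensions are unramified, so $\Fq$ is the full constant field of $K_1$. The pole divisor of $t$ is thus a single place of degree $m$.

Now let $P$ be one of $\pp,P_1,\dots,P_{n_0}$. The minimal polynomial $\pi(X)-z$ of $t$ reduces modulo $P$ to a polynomial with $e$ distinct roots in $\Fq$. By Kummer's theorem \cite[Thm.~3.3.7]{Sti}, $P$ splits into $e$ places of the same degree as $P$, and $t$ takes each root as its value at exactly one of them. Every zero of $t$ lies above $\pp$, so $t$ has exactly one zero. This proves the claim.

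The splitting also gives $en_0$ rational places above the $P_i$ at which $t$ takes distinct non-zero values. The pullback $G_1$ of $G$ to $K_1$ avoids these places, has degree $e\deg G<en_0$, and satisfies $L(G)\subseteq L(G_1)$. A function in $L(G)$ has the same value at all places above $P_i$. So the repeated code is contained in the AG code of $G_1$. Apply Theorem~\ref{thm:embedding} to $K_1$, $t$ and $G_1$.
\end{proof}

\section{Some LRS Codes Have Exponential List Size Below Capacity}\label{sec:lists}

We now use the standard argument of averaging over the center of the ball. Over the whole field $\Fqm$, it gives a non-trivial bound only within $O(1/(m\log q))$ of capacity. The embedding allows us to average over an alphabet of constant size instead.

\begin{lemma}\label{lem:counting}
Suppose that a function field with full constant field $\FQ$ has genus $g$ and at least $n_0\geq2$ rational places. Let $e$, $q$ and $m$ be as in Theorem~\ref{thm:repetition}, and let $1\leq k_0\leq n_0$ and $0\leq\tau_0\leq n_0$. Then for every $k$ with $e(k_0-1)<k\leq en_0$, there is an LRS code $\Code$ over $\Fqm/\Fq$ of length $en_0$ and dimension $k$ with
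\[
\List(\Code,e\tau_0)\geq\binom{n_0}{\tau_0}(Q-1)^{\tau_0}\,Q^{k_0-g-n_0}.
\]
\end{lemma}

\begin{proof}
Let $\Code_0\subseteq\FQ^{n_0}$ be an AG code with $\deg G=k_0-1$. It has at least $Q^{k_0-g}$ codewords. Each of them is at distance exactly $\tau_0$ from $\binom{n_0}{\tau_0}(Q-1)^{\tau_0}$ of the $Q^{n_0}$ vectors in $\FQ^{n_0}$. Hence some $\ve y\in\FQ^{n_0}$ is at distance $\tau_0$ from at least the claimed number of codewords.

Repeat every coordinate of $\ve y$ and of these codewords $e$ times. This multiplies all distances by $e$. By Theorem~\ref{thm:repetition}, the repeated codewords lie in an LRS code of dimension $e(k_0-1)+1$. They therefore lie in the code of dimension $k$ with the same evaluation pair.
\end{proof}

Let $H_2$ be the binary entropy function, and recall that
\[
H_Q(\rho)=\rho\log_Q(Q-1)+\frac{H_2(\rho)}{\log_2Q}\leq1 .
\]

\begin{theorem}\label{thm:main}
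Let $r$ be a prime power and $Q=r^2$. Let $R,\rho\in(0,1)$ satisfy
\[
\theta:=H_Q(\rho)-(1-R)-\frac1{r-1}>0 .
\]
There are constants $c>0$ and $m_0$, depending only on $r$, $R$ and $\rho$, with the following property. Let $n=(r-1)r^s$ for an integer $s\geq1$, let $q>n$ be a power of $Q$, and let $\min\{m,n\}\geq m_0$. Then there is an LRS code $\Code$ over $\Fqm/\Fq$ of length $n$ and dimension $\lfloor Rn\rfloor$ with
\[
\List(\Code,\lfloor\rho n\rfloor)\geq2^{c\min\{m,n\}}.
\]
If $m\geq5n$, the right-hand side can be replaced by $Q^{(\theta-o(1))n}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The assumption $\theta>0$ implies $r\geq3$. Let $n_0$ be the largest number of the form $(r-1)r^j$, $j\geq1$, with $n_0\leq\min\{n,m/5\}$. It exists if $m_0$ is large, and
\[
n_0\geq\frac{\min\{m,n\}}{5r}.
\]
The quotient $e:=n/n_0$ is a power of $r$. Lemma~\ref{lem:tower} gives a function field over $\FQ$ with at least $n_0$ rational places and genus $g\leq n_0/(r-1)\leq n_0/2$. Hence $2n_0+6g\leq5n_0\leq m$.

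Put $k_0:=\lfloor Rn_0\rfloor$ and $\tau_0:=\lfloor\rho n_0\rfloor$. Then $ek_0\leq\lfloor Rn\rfloor$ and $e\tau_0\leq\lfloor\rho n\rfloor$, and $k_0\geq1$ if $m_0$ is large. Lemma~\ref{lem:counting} and Stirling's formula give a code of dimension $\lfloor Rn\rfloor$ with
\begin{align*}
\log_Q\List(\Code,\lfloor\rho n\rfloor)&\geq(H_Q(\rho)-o(1))\,n_0+k_0-g-n_0\\
&\geq(\theta-o(1))\,n_0
\end{align*}
as $n_0\to\infty$. For large $m_0$, this is at least $\theta n_0/2$, so we can take $c=\theta/(10r)$. If $m\geq5n$, then $n_0=n$.
\end{proof}

It remains to optimize over $r$. For a prime $p$, let $\rho_p(R)$ be the infimum of all $\rho\in(0,1)$ that satisfy \eqref{eq:condition} for some power $r$ of $p$.

\begin{corollary}\label{cor:radius}
Fix a prime $p$, a rate $R\in(0,1)$ and $\rho\in(\rho_p(R),1)$. For infinitely many $n$, there are LRS codes in characteristic $p$ with $k=\lfloor Rn\rfloor$, $q=O(n)$ and $m=n$ whose list size at radius $\lfloor\rho n\rfloor$ is $2^{\Omega(n)}$. Moreover, for fixed $p$,
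\begin{enumerate}
\item $\rho_p(R)<1-R$ for every $R\in(0,1)$,
\item $\rho_p(R)\leq(\tfrac23+o(1))(1-R)$ as $R\to1$,
\item $\rho_p(R)\leq1-(2-o(1))R$ as $R\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The list size is non-decreasing in the radius. So the first statement follows from Theorem~\ref{thm:main}, with $q$ the least power of $Q$ that exceeds $n$.

Since $\log_Q(Q-1)\geq1-\frac1{Q-1}$ for $Q\geq4$, condition \eqref{eq:condition} holds whenever
\begin{equation}\label{eq:sufficient}
\rho+\frac{H_2(\rho)}{2\log_2r}>1-R+\frac2{r-1}.
\end{equation}

For 1), note that \eqref{eq:sufficient} holds at $\rho=1-R$ once $r$ is large. By continuity, it also holds for slightly smaller $\rho$.

For 2), put $\delta:=1-R$, and let $r$ be the least power of $p$ with $r\geq\delta^{-1}\log_2(1/\delta)$. As $\delta\to0$, we have $\frac2{r-1}=o(\delta)$ and $\log_2r\sim\log_2(1/\delta)$. For fixed $\lambda>0$, it follows that
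\[
\frac{H_2(\lambda\delta)}{2\log_2r}=\big(\tfrac\lambda2+o(1)\big)\delta .
\]
At $\rho=\lambda\delta$, inequality \eqref{eq:sufficient} therefore reads $\frac{3\lambda}2>1+o(1)$. This holds for every $\lambda>\frac23$ once $\delta$ is small.

For 3), choose $r$ in the same way with $R$ in place of $\delta$, and put $\rho=1-\lambda R$. Since $H_2(\rho)=H_2(\lambda R)$, inequality \eqref{eq:sufficient} reads $\frac\lambda2<1-o(1)$. This holds for every $\lambda<2$ once $R$ is small.
\end{proof}

A code from Corollary~\ref{cor:radius} and a received word are described by $O(n^2\log n)$ bits. Hence no algorithm list decodes all Hamming-metric LRS codes of rate $R$ and characteristic $p$ in polynomial time at a fixed relative radius above $\rho_p(R)$.

Table~\ref{tab:radii} lists radii that satisfy \eqref{eq:condition} in characteristic two. By the Johnson bound, lists have bounded size at every fixed relative radius below $1-\sqrt R$. The threshold for exponential lists in this class of codes therefore lies between $1-\sqrt R$ and $\rho_p(R)$. We do not determine its exact value.

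\begin{table}[ht]
\caption{Relative radii $\rho$ at which some Hamming-metric LRS codes in characteristic two have exponential list size, with the value of $r$ used in Theorem~\ref{thm:main}.}
\label{tab:radii}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|c}
$R$ & $1-\sqrt R$ & $\rho$ & $1-R$ & $r$\\
\hline\hline
$0.10$ & $0.684$ & $0.868$ & $0.90$ & $128$\\
$0.25$ & $0.500$ & $0.692$ & $0.75$ & $64$\\
$0.50$ & $0.293$ & $0.434$ & $0.50$ & $64$\\
$0.75$ & $0.134$ & $0.205$ & $0.25$ & $64$\\
$0.90$ & $0.051$ & $0.080$ & $0.10$ & $128$\\
$0.99$ & $0.0050$ & $0.0076$ & $0.01$ & $2048$
\end{tabular}
\end{table}

\end{document}
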